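\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\def\K{{\sf K}}
\def\R{{\sf R}}
\def\Sr{{\sf S}}
\def\M{{\sf M}}
\def\sO{\tilde{O}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\cut}{cut}

\title{Division-free computation of the adjoint of a sparse matrix\\
in less than matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Vil08} gave an explicit division-free algorithm for the adjoint of an
$n\times n$ matrix $A$ over a commutative ring, with $\sO(n^{3.5})$ operations.
The bound is now $O(n^{\omega})$ \citep{Vil26}, where $\omega>2$ is a feasible
exponent for matrix multiplication, and for dense matrices the problem is as
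hard as multiplication. We go below $n^\omega$ for matrices that can be applied
quickly to vectors. If left and right products of $A$ with a vector cost $\mu$
operations, $n\le\mu\le n^{\omega-1}$, we compute all the entries of the adjoint
in $\sO(n^2\mu^{(\omega-2)/(\omega-1)})$ ring operations, with no division, test,
or random choice. For sparse matrices, meaning $\mu=\sO(n)$, this is
$\sO(n^{2.5})$ even with cubic multiplication. The algorithm is explicit, and for
arbitrary matrices it costs $O(n^\omega)$. It rests on a closed form for the
derivative of the block Krylov determinant algorithm. Over a field, with divisions
and randomization, the same formula gives the adjoint of a sparse matrix, hence
its inverse if there is one, in $\sO(n^{3-2/\omega})$ expected operations. With
current multiplication bounds, this lowers the exponent of sparse inversion from
$2.147$ to $2.112$.
\end{abstract}

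\section{Introduction}\label{sec:intro}

Let $A$ be an $n\times n$ matrix over a commutative ring $\R$, and let $A^*$ be
its adjoint, the transpose of its matrix of cofactors. \citet{Kal92} combined a
Krylov method with the elimination of divisions of \citet{Str73}, and obtained
$\det A$ in $\sO(n^{3.5})$ ring operations. By the theorem of \citet{BaSt83} on
partial derivatives, the bound carries over to $A^*$. \citet{Vil08} carried out
the differentiation, and his main theorem is an explicit division-free adjoint
algorithm of that cost. He left open both a mathematical explanation of the
algorithm and its extension to block projections.

Block projections and fast matrix multiplication give the exponent $2.7$
\citep{KaVi04}. Recently \citet{Vil26} reached $O(n^\omega)$ for the
characteristic polynomial by using a nested family of projections, and deduced the
same bound for $A^*$ from the Baur--Strassen theorem. For dense matrices this
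settles the question, since the adjoint of
\[
\begin{bmatrix} I&X&0\\0&I&Y\\0&0&I\end{bmatrix}
\]
contains the product $XY$.

Here we refine the bound in terms of the cost $\mu$ of multiplying $A$ and a
vector, on either side. For $n\le\mu\le n^{\omega-1}$ we compute $A^*$, over any
commutative ring and without divisions, in
\begin{equation}\label{eq:ringbound}
\sO\bigl(n^2\mu^{(\omega-2)/(\omega-1)}\bigr)
\end{equation}
operations (Theorem~\ref{thm:ring}). The exponent is less than $\omega$ whenever
$\mu\le n^{\omega-1-\epsilon}$ for a fixed $\epsilon>0$. This covers matrices with
$\sO(n)$ non-zero entries in arbitrary positions, as well as Toeplitz, Hankel and
Sylvester matrices. The matrix may be singular. For dense matrices the algorithm
does not improve on $O(n^\omega)$, but attains it without automatic
differentiation. The same bounds hold for evaluating at $A$ a polynomial of degree
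less than $n$.

Note that (\ref{eq:ringbound}) does not follow from a fast determinant algorithm
and the Baur--Strassen theorem. A program that exploits sparsity has only the
non-zero entries as inputs, so its derivatives are only the corresponding
cofactors. If all $n^2$ entries are regarded as inputs, then each matrix times
vector product contributes a dense matrix of rank one to the gradient, and summing
$n$ of these is already a full matrix product.

The closest earlier results for sparse matrices are over a field, and use
divisions and random preconditioning. \citet{EGGSV07} invert a matrix with
$\mu=\sO(n)$ in $\sO(n^{3-1/(\omega-1)})$ expected operations. They use a block
version of a factorization of \citet{Ebe97}, in which the inverse of a Hankel
matrix stands between two Krylov matrices. \citet{CaKy22} speed up the expansion of
that inverse by a rectangular matrix product, which remains a dominant cost. In our
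factorization the middle factor is itself block Hankel, and its entries are the
coefficients of one product of matrix polynomials. It need not be expanded. This
gives a Las Vegas algorithm over a field with expected cost
$\sO(n^{2-1/\omega}\mu^{1-1/\omega})$ for $n\le\mu\le n^{\omega-1}$
(Theorem~\ref{thm:field}). For $\mu=\sO(n)$ the exponents, rounded upwards, compare
as follows.

\begin{center}
\begin{tabular}{llccc}
\hline
Model & Algorithm & Exponent & $\omega=3$ & $\omega\to 9/4$\\
\hline
ring, no divisions & \citet{Vil08} & & $3.5$ & \\
 & \citet{Vil26} & $\omega$ & $3$ & $2.25$\\
 & Theorem~\ref{thm:ring} & $3-1/(\omega-1)$ & $2.5$ & $2.2$\\
\hline
field, Las Vegas & \citet{EGGSV07} & $3-1/(\omega-1)$ & $2.5$ & $2.2$\\
 & \citet{CaKy22} & $3-k$ & $2.5$ & $2.147$\\
 & Theorem~\ref{thm:field} & $3-2/\omega$ & $2.334$ & $2.112$\\
\hline
\end{tabular}
\end{center}

\noindent
The number $k$ is defined by $\omega(1,k,1)=3-k$, where $\omega(1,k,1)$ is the
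exponent of an $n\times n^k$ by $n^k\times n$ product. The last column uses the
bound $9/4$ of \citet{Ope26}, and its rectangular form
$\omega(1,k,1)\le(1+2k)^2/(4k)$ for $1/2\le k\le1$ \citep{Uzn26}. These hold over
every field \citep[Theorem~1.2]{ABZ26}, hence over rings that contain a field; see
\citet{Li26} about $\mathbb Z$. Our proofs do not depend on these values.

Section~\ref{sec:krylov} recalls the block Krylov method, and
Section~\ref{sec:diff} gives the factorization. We apply it over a field in
Section~\ref{sec:field}, and over a ring in Section~\ref{sec:ring}. The ring
algorithm has three phases. The first is the algorithm of \citet{Vil26}, started at
a smaller block size; we claim no novelty for it. The second runs through the block
sizes in the opposite direction, using a two-sided polynomial division and, at each
size, a truncation inspired by the lazy evaluation of \citet{Vil08}. The third
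recovers the dense result from a short chain of commutator equations.

\medskip\noindent
{\bf Cost functions.}
Rings of scalars are commutative with unit. We fix $\omega$, $2<\omega\le3$, such
that $n\times n$ matrices over the ring at hand are multiplied by a division-free
straight-line program with $O(n^\omega)$ operations. We let $\mu\ge n$ bound the
cost of the maps $v\mapsto Av$ and $u\mapsto uA$. Over a ring, these maps are also
assumed to be given by division-free straight-line programs. Put
$\M(k)=k\log(2k)\log\log(4k)$, with logarithms in base two. By Kronecker
substitution and the algorithm of \citet{CaKa91}, two $m\times m$ matrices of
bivariate polynomials of degrees $O(\delta)$ and $O(\sigma)$ are multiplied in
$O(m^\omega\M(\delta\sigma))$ operations, without divisions. The notation $\sO$
hides powers of $\log n$.

\section{The block Krylov determinant algorithm}\label{sec:krylov}

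The facts in this section are classical over a field
\citep{LCC90,Cop94,KaVi04}; over a ring see also \citet[Sec.~2]{Vil26}.

Let $\Sr$ be a ring and $n=md$. Consider $B\in\Sr^{n\times n}$,
$U\in\Sr^{m\times n}$ and $V\in\Sr^{n\times m}$, and put $h_k=UB^kV$. We work with
Laurent series in $x^{-1}$. We write $[\,\cdot\,]_+$ for the polynomial part, and
$\res$ for the coefficient of $x^{-1}$. Let
\[
G=(xI-B)^{-1}=\sum_{k\ge0}B^kx^{-k-1},\qquad F=UGV=\sum_{k\ge0}h_kx^{-k-1}.
\]
Let $\mathcal K_V=[V,BV,\ldots,B^{d-1}V]$, and let $\mathcal K_U$ have block rows
$U,UB,\ldots,UB^{d-1}$. Both are $n\times n$. We assume that
\begin{equation}\label{eq:H}
H=\mathcal K_U\mathcal K_V=(h_{i+j})_{0\le i,j<d}\quad\text{is invertible over }\Sr.
\end{equation}
Then $\det\mathcal K_U$ and $\det\mathcal K_V$ are units. Define three matrix
polynomials in $\Sr[x]^{m\times m}$,
\[
f=\sum_{j=0}^d f_jx^j,\qquad \tilde f=\sum_{j=0}^d\tilde f_jx^j,\qquad
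g=\sum_{j=0}^{d-1}g_jx^j,
\]
by $f_d=\tilde f_d=I$ and the block Hankel systems
\begin{equation}\label{eq:systems}
H\begin{bmatrix}f_0\\ \vdots\\ f_{d-1}\end{bmatrix}
=-\begin{bmatrix}h_d\\ \vdots\\ h_{2d-1}\end{bmatrix},\qquad
\begin{aligned}
{}[\tilde f_0,\ldots,\tilde f_{d-1}]\,H&=-[h_d,\ldots,h_{2d-1}],\\
{}[g_0,\ldots,g_{d-1}]\,H&=[0,\ldots,0,I].
\end{aligned}
\end{equation}
Being monic, $f$ and $\tilde f$ are invertible as Laurent series in $x^{-1}$.

\begin{lem}\label{lem:gen}
Under assumption~(\ref{eq:H}):
\begin{enumerate}
\item[(a)] $N=GVf$ and $\tilde N=\tilde fUG$ are polynomial matrices;
\item[(b)] $\det f=\det(xI-B)$;
\item[(c)] $gF-f^{-1}$ is a polynomial matrix.
\end{enumerate}
\end{lem}

\begin{proof}
The first system in~(\ref{eq:systems}) reads $\mathcal K_U\sum_jB^jVf_j=0$, so
\begin{equation}\label{eq:relation}
\sum_{j=0}^dB^jVf_j=0.
\end{equation}
For $k\ge0$, the coefficient of $x^{-k-1}$ in $GVf$ is $B^k$ times this sum. Thus
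$N$ is polynomial, and the argument for $\tilde N$ is symmetric.
By~(\ref{eq:relation}), $\mathcal K_V^{-1}B\mathcal K_V$ is the block companion
matrix of $f$, which gives (b).

The coefficient of $x^{-k-1}$ in $gF$ is $\sum_jg_jh_{j+k}$. It is zero for
$0\le k<d-1$, and is $I$ for $k=d-1$. Hence $\rho=gF-[gF]_+$ satisfies
$\rho f=I+O(x^{-1})$. But $\rho f=gUN-[gF]_+f$ is polynomial. Therefore $\rho f=I$,
which is (c).
\end{proof}

The determinant algorithm consists in forming $h_0,\ldots,h_{2d-1}$, solving for
$f$, and returning $\det B=(-1)^n\det f_0$.

\section{Differentiating the block Krylov sequence}\label{sec:diff}

For $\Gamma=\sum_k\Gamma_kx^k\in\Sr[x]^{m\times m}$ define
\begin{equation}\label{eq:Phi}
\Phi(\Gamma)=\res\,(GV\,\Gamma\,UG)=\sum_{i,j\ge0}B^iV\,\Gamma_{i+j+1}\,UB^j
\in\Sr^{n\times n}.
\end{equation}
This is the transposed gradient of $B\mapsto\sum_k\operatorname{tr}(\Gamma_kh_k)$.
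Since $\det B$ is a function of the $h_k$, the chain rule suggests that the adjoint
has the form $\Phi(\Gamma)$. We now find $\Gamma$ directly, and no result on
differentiation will be needed.

\subsection{A closed form for the derivatives}

\begin{prop}\label{prop:closed}
Under assumption~(\ref{eq:H}), $\Phi(p\,fg)=p(B)$ for every $p\in\Sr[x]$.
\end{prop}

\begin{proof}
We have $\Phi(pfg)=\res(pNg\,UG)$, where $pNg$ is polynomial. For $k\ge0$ the
matrix $GB^k-x^kG$ is polynomial, and polynomials have residue zero. Using this,
and then Lemma~\ref{lem:gen}(c), we get
\[
\Phi(pfg)\,B^kV=\res(x^kp\,NgF)=\res(x^kp\,Nf^{-1})=\res(x^kp\,GV)=p(B)\,B^kV.
\]
So $\Phi(pfg)\mathcal K_V=p(B)\mathcal K_V$, and $\mathcal K_V$ is invertible.
\end{proof}

Suppose in addition that $B$ is invertible. Replacing $U$ by $UB$ replaces $h_k$ by
$h_{k+1}$, and $H$ by the invertible matrix $H_B=\mathcal K_UB\mathcal K_V$. It
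multiplies $\Phi$ on the right by $B$. It leaves $f$ unchanged, as $f$ is determined
by~(\ref{eq:relation}). Let $g^*$ be the polynomial that takes the place of $g$; its
coefficients form the last block row of $H_B^{-1}$. Proposition~\ref{prop:closed}
with $p=1$ gives
\begin{equation}\label{eq:inverse}
B^{-1}=\Phi(fg^*).
\end{equation}
This replaces the factorization $B^{-1}=\mathcal K_VH_B^{-1}\mathcal K_U$ of
\citet{Ebe97} and \citet{EGGSV07}. The Krylov sequences in~(\ref{eq:inverse}) are
about twice as long, but the middle factor $(\Gamma_{i+j+1})$ is block Hankel. For
$m=1$, the product $fg^*$ plays the role of the anti-diagonal sums of $H^{-1}$ and
$H_B^{-1}$ in \citet[Sec.~4.1]{Vil08}.

\subsection{Reduction of the degree}

Define an $\Sr$-linear map on $\Sr[x]^{m\times m}$ by
\begin{equation}\label{eq:red}
\red(\Gamma)=\Gamma-f\,[f^{-1}\Gamma\tilde f^{-1}]_+\,\tilde f .
\end{equation}

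\begin{lem}\label{lem:red}
Under assumption~(\ref{eq:H}), $\deg\red(\Gamma)<2d$ and
$\Phi(\red(\Gamma))=\Phi(\Gamma)$.
\end{lem}

\begin{proof}
Let $Q=[f^{-1}\Gamma\tilde f^{-1}]_+$. Then
$\red(\Gamma)=f\,(f^{-1}\Gamma\tilde f^{-1}-Q)\,\tilde f$, and the middle factor is
$O(x^{-1})$. This bounds the degree. By Lemma~\ref{lem:gen}(a),
$\Phi(fQ\tilde f)=\res(NQ\tilde N)=0$.
\end{proof}

\subsection{Horner schemes and a commutator identity}

Let $\deg\Gamma<2d$. Because the middle factor is block Hankel, the $m\times n$
matrices $W_i=\sum_{j\ge0}\Gamma_{i+j}UB^j$ are the successive values of a single
Horner scheme:
\begin{equation}\label{eq:W}
W_{2d}=0,\qquad W_i=\Gamma_iU+W_{i+1}B,\quad i=2d-1,\ldots,0.
\end{equation}
A second Horner scheme then evaluates
\begin{equation}\label{eq:horner}
\Phi(\Gamma)=\sum_{i=0}^{2d-1}B^iV\,W_{i+1}.
\end{equation}
Put $\tilde W=\sum_iB^iV\Gamma_i\in\Sr^{n\times m}$. From~(\ref{eq:W})
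and~(\ref{eq:horner}),
\[
\Phi(\Gamma)B=\sum_{i=0}^{2d-1}B^iV(W_i-\Gamma_iU)=VW_0+B\,\Phi(\Gamma)-\tilde WU.
\]
Thus, for every $\Gamma$ of degree less than $2d$,
\begin{equation}\label{eq:comm}
\Phi(\Gamma)B-B\,\Phi(\Gamma)=VW_0-\tilde WU.
\end{equation}

\section{The sparse adjoint algorithm over a field}\label{sec:field}

Let $\K$ be a field, and suppose first that $A\in\K^{n\times n}$ is non-singular.
Given $d\le n$, we border $A$ with an identity block so that $n=md$. This at most
doubles $n$. If $\K$ is a small finite field, we work in an extension of degree
$O(\log n)$, at the price of logarithmic factors. We take
$U=V^T=[I_m,\ldots,I_m]$, and use two known results.

\begin{enumerate}
\item[(P)] Let $T_1$ and $T_2$ be unit upper and unit lower triangular Toeplitz
matrices, and let $D=\operatorname{diag}(c_1I_m,\ldots,c_dI_m)$. Choose their
parameters uniformly and independently from a set of at least $8n^2$ non-zero
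elements, and put $B=DT_1AT_2D$. Then $\mathcal K_U$ and $\mathcal K_V$ are
non-singular with probability at least $1/2$.

Indeed, some leading minor of $T_1AT_2$ vanishes with probability at most
$n(n+1)/(8n^2)$ \citep[Theorem~2]{KaSa91}. If none does, then
$\det\mathcal K_U\det\mathcal K_V$ is a non-zero polynomial in the $c_i$
\citep[Theorem~2.1, Corollary~2.2]{EGGSV07}. Its degree is at most $2n(d-1)$, and
the Schwartz--Zippel lemma applies.

\item[(H)] For a non-singular block Hankel matrix over $\K$ with $d\times d$ blocks
of order $m$, systems of the form~(\ref{eq:systems}) are solved in
$\sO(m^\omega d)$ operations \citep[Proposition~A.1]{EGGSV07}.
\end{enumerate}

\medskip\noindent
\begin{tabular}{@{}rp{0.8\textwidth}}
Algorithm & {\sc FieldAdjoint}\\
{\em Input:} & $A\in\K^{n\times n}$ non-singular, $n=md$\\
{\sc step i}. & Choose $B=DT_1AT_2D$ as in (P); compute $h_1,\ldots,h_{2d}$\\
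{\sc step ii}. & Compute $f$ and $g^*$ by applying (H) to $H_B$; $\Gamma:=fg^*$\\
{\sc step iii}. & Compute the $W_i$ by~(\ref{eq:W}), and $P:=\Phi(\Gamma)$
by~(\ref{eq:horner})\\
{\sc step iv}. & Report failure unless (\ref{eq:relation}) holds and $PB=I$\\
{\em Output:} & $\det A=(-1)^n\det f_0/(\det D)^2$, \ $A^{-1}=T_2DPDT_1$, \
$A^*=(\det A)A^{-1}$.
\end{tabular}
\medskip

We also report failure if {\sc step ii} does not return polynomials of the required
form within its time bound. By (P) and~(\ref{eq:inverse}), a run succeeds with
probability at least $1/2$. A successful run is always correct. Indeed,
(\ref{eq:relation}) shows that the column space of $\mathcal K_V$ is stable under
$B$. By~(\ref{eq:horner}) it then contains the columns of $P=B^{-1}$. So
$\mathcal K_V$ is non-singular, and $B$ is similar to the block companion matrix
of~$f$.

A product of $B$ and a vector costs $\mu+\sO(n)$. {\sc step i}, the
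scheme~(\ref{eq:W}), and {\sc step iv} use $O(n)$ such products, while
(\ref{eq:horner}) uses $O(nd)$. All the multiplications by $U$ and $V$, and the
additions, cost $O(n^2d)$. {\sc step ii} and $\det f_0$ cost $\sO(m^\omega d)$, and
removing the preconditioners costs $\sO(n^2)$. One run therefore takes
$\sO(nd\mu+n^\omega d^{1-\omega})$ operations.

For arbitrary $A$ we first certify the rank, as in \citet[Sec.~5]{EGGSV07}. In
$\sO(n\mu)$ operations, the method of \citet{KaSa91} gives an integer $r$ and
non-singular Toeplitz and diagonal preconditioners with the following property.
With probability at least $1/2$, the preconditioned matrix $\hat A$ has rank $r$ and
a non-singular leading $r\times r$ block $A_0$. Let $[A_0,A_1]$ be the first $r$
rows of $\hat A$. We run {\sc FieldAdjoint} once on $\operatorname{diag}(A_0,I)$,
form $A_0^{-1}A_1$ by $r$ left products with $\hat A$, and test whether
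\[
\hat A\begin{bmatrix}A_0^{-1}A_1\\-I\end{bmatrix}=0 .
\]
After an expected constant number of attempts, this yields the rank and a basis of
the kernel. If $r=n$ we are in the case above, and if $r\le n-2$ then $A^*=0$. If
$r=n-1$, we apply the procedure to $A^T$ as well, and obtain non-zero $v,u$ with
$Av=0$ and $uA=0$. Then $A^*=c\,vu$ for some $c\ne0$. Choose $i,j$ with
$u_iv_j\ne0$, and let $e_i,e_j$ be the corresponding unit vectors. Since
$\det(A+e_ie_j^T)=c\,u_iv_j$, the non-singular case gives $c$. We have proved the
following, where the last bound comes from
$d=\lceil(n^{\omega-1}/\mu)^{1/\omega}\rceil$.

\begin{thm}\label{thm:field}
Let $A\in\K^{n\times n}$ have left and right products with a vector of cost
$\mu\ge n$, and let $1\le d\le n$. A Las Vegas algorithm computes the rank, the
determinant and the adjoint of $A$ in $\sO(nd\mu+n^\omega d^{1-\omega})$ expected
operations in the field $\K$. If $\mu\le n^{\omega-1}$, a suitable $d$ gives
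$\sO(n^{2-1/\omega}\mu^{1-1/\omega})$.
\end{thm}

\section{Application to the division-free computation of the adjoint}\label{sec:ring}

Let now $A\in\R^{n\times n}$, with characteristic polynomial $\chi$. By the
Cayley--Hamilton theorem applied to the generic matrix,
\begin{equation}\label{eq:CH}
A^*=p(A)\quad\text{for}\quad p(x)=(-1)^{n-1}\,\frac{\chi(x)-\chi(0)}{x}.
\end{equation}
So it is enough to compute $\chi$, and then $p(A)$ for a polynomial $p$ of degree
less than $n$. Bordering $A$ with zeros multiplies $\chi$ by a power of $x$, and
keeps $p(A)$ as a leading block. For these two tasks we may thus assume that $n$ is
a power of two. We also round the parameter $d\le n$ down to a power of two.

\subsection{The homotopy and the nested projections}\label{subsec:levels}

Index the unit vectors $e_0,\ldots,e_{n-1}$ modulo $n$. Let $C$ be the cyclic shift,
$Ce_j=e_{j+1}$, and put
\[
Z=C+zA.
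\]
A \emph{level} is a power of two $\delta$ with $d\le\delta\le n$. At level $\delta$
the block size is $m=n/\delta$, and the projections are
\[
V_\delta=[e_0,e_\delta,e_{2\delta},\ldots,e_{n-\delta}],\qquad U_\delta=V_\delta^T.
\]
Such nested projections are due to \citet{Vil26}, who uses the homotopy $(I-zA)C$.
An additive homotopy appears in an independent construction that he reports, which
M.~Giesbrecht obtained with ChatGPT.

We apply Sections~\ref{sec:krylov} and~\ref{sec:diff} with $B=Z$, with $\delta$ in
place of $d$, and with $\Sr=\R((z))$, the ring of Laurent series in $z$. At $z=0$
the columns of $\mathcal K_V$ are the $e_{i\delta+k}$, and the rows of
$\mathcal K_U$ are the $e_{i\delta-k}^T$, for $0\le i<m$ and $0\le k<\delta$. Hence
$H$ is a permutation matrix at $z=0$, and is invertible over $\R[[z]]$.
Assumption~(\ref{eq:H}) therefore holds at every level, for every $A$.

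We write $f^{(\delta)},\tilde f^{(\delta)},g^{(\delta)},\Phi_\delta$ and
$\red_\delta$ for the objects of level $\delta$. The three polynomials have
coefficients over $\R[[z]]$. So do the expansions in $x^{-1}$ of the inverses of
$f^{(\delta)}$ and $\tilde f^{(\delta)}$, since these are monic. Put
\[
L=n^\omega d^{2-\omega}\log^3(2d).
\]
As $\omega>2$, summing over the levels gives
\begin{equation}\label{eq:sum}
\sum_\delta(n/\delta)^\omega\,\M(\delta^2)\log(2\delta)
=O\Bigl(n^\omega\sum_{i\ge0}(2^id)^{2-\omega}\log^3(2^{i+1}d)\Bigr)=O(L).
\end{equation}
We call a \emph{sweep} the multiplication of $A$, on one side, with $O(n)$ vectors
over $\R$ that are all available at the same time. A sweep costs $O(n\mu)$
operations, and also $O(n^\omega)$ if $A$ is given by its entries.

\begin{prop}\label{prop:forward}
The polynomial $\chi$, and the polynomials
$f^{(\delta)},\tilde f^{(\delta)},g^{(\delta)}$ modulo $z^{4\delta}$ for all levels
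$\delta$, are computed without divisions in $O(d)$ sweeps and $O(n^2d+L)$ other
operations.
\end{prop}

This is the algorithm of \citet{Vil26} started at level $d$. The Appendix gives a
proof for our choice of homotopy and projections.

\subsection{Lazy reduction through the levels}\label{subsec:lazy}

Write $[z^\ell]$ for the coefficient of $z^\ell$. Say that
$\Gamma\in\Sr[x]^{m\times m}$ \emph{represents} a matrix $X\in\R^{n\times n}$ at
level $\delta$ if
\[
[z^0]\,\Phi_\delta(\Gamma)=X.
\]
Apply Proposition~\ref{prop:closed} at level $n$ to the polynomial
$p(x/z)\in\Sr[x]$. We obtain
\begin{equation}\label{eq:start}
\Phi_n\bigl(p(x/z)f^{(n)}g^{(n)}\bigr)=p(A+z^{-1}C).
\end{equation}
The right side is a polynomial in $z^{-1}$ with constant term $p(A)$. Hence
$p(x/z)f^{(n)}g^{(n)}$ represents $p(A)$ at level $n$.

We shall lower the degrees in $x$ and in $z^{-1}$ together. Let $\cut_\delta$ be the
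map that keeps the terms in $z^\ell$ with $-2\delta<\ell\le0$, and deletes all
others. Call $\Gamma$ \emph{short} at level $\delta$ if $\deg_x\Gamma<2\delta$ and
$\cut_\delta(\Gamma)=\Gamma$. A short polynomial has at most $4n^2$ coefficients in
$\R$.

\begin{lem}\label{lem:lazy}
Let $\Gamma$ represent $X$ at level $\delta$. Suppose that $\deg_x\Gamma<4\delta$,
and that all the exponents of $z$ in $\Gamma$ are greater than $-4\delta$. Then
$\cut_\delta(\red_\delta(\Gamma))$ is short and represents $X$ at level $\delta$.
It is computed without divisions in $O(m^\omega\M(\delta^2))$ operations, from
$f^{(\delta)}$ and $\tilde f^{(\delta)}$ modulo $z^{4\delta}$, and the terms of
$\Gamma$ with non-positive exponent in $z$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:red}, $\Gamma'=\red_\delta(\Gamma)$ represents $X$ and has degree
less than $2\delta$ in $x$. So $\Phi_\delta(\Gamma')$ is a sum of terms
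$Z^iV_\delta\Gamma'_{i+j+1}U_\delta Z^j$ with $i+j\le2\delta-2$. Since $Z$ is a
polynomial of degree at most one in $z$, a term in $z^\ell$ of $\Gamma'$ contributes
only to the exponents $\ell,\ldots,\ell+2\delta-2$ of this sum. The terms deleted by
$\cut_\delta$ therefore do not contribute to $z^0$.

The polynomial $z^{4\delta-1}\Gamma$ has coefficients over $\R[[z]]$. By linearity,
we only need $\red_\delta(z^{4\delta-1}\Gamma)$ modulo $z^{4\delta}$. All the
factors in~(\ref{eq:red}) now have coefficients over $\R[[z]]$, so that formula may
be evaluated over $\R[z]/(z^{4\delta})$. As $\deg_x\Gamma<4\delta$, its polynomial
part involves only the first $2\delta$ terms of the two inverses. The series
$x^{-\delta}f^{(\delta)}$ and $x^{-\delta}\tilde f^{(\delta)}$ in $x^{-1}$ have
constant term $I$. Newton iteration gives the required terms of their inverses
without divisions, in $O(m^\omega\M(\delta^2))$ operations. Four more products of
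the same cost complete the evaluation.
\end{proof}

The lemma applies to $p(x/z)f^{(n)}g^{(n)}$ at level $n$. Indeed, its degree in $x$
is less than $3n$, and its exponents in $z$ are greater than $-n$. Its terms with
non-positive exponent are found in $O(\M(n^2))$ operations.

To pass from level $2\delta$ to level $\delta$, let $J$ be the $m\times(m/2)$ matrix
that selects the columns of even index, counting from zero. Then
$V_{2\delta}=V_\delta J$ and $U_{2\delta}=J^TU_\delta$, so that
\begin{equation}\label{eq:embed}
\Phi_{2\delta}(\Gamma)=\Phi_\delta(J\Gamma J^T).
\end{equation}
If $\Gamma$ is short at level $2\delta$, then $J\Gamma J^T$ satisfies the degree and
exponent conditions of Lemma~\ref{lem:lazy} at level $\delta$. By induction
and~(\ref{eq:sum}), we obtain a short representative of $p(A)$ at level $d$ in
$O(L)$ operations.

\subsection{Recovering the matrix from commutators}\label{subsec:recover}

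It remains to expand this representative. Using~(\ref{eq:horner}) would take about
$d^2$ sweeps, as there are $2d$ Horner steps on $2d$ coefficients in $z$. We avoid
this by means of~(\ref{eq:comm}). As in the displacement method of \citet{KKM79}, a
matrix is recovered from one column and its commutator with the shift $C$. Here the
commutator of each coefficient in $z$ is supplied by the preceding coefficient.

\begin{lem}\label{lem:recover}
If $\Gamma$ is short at level $d$, then $[z^0]\,\Phi_d(\Gamma)$ is computed without
divisions in $O(d)$ sweeps and $O(n^2d)$ other operations.
\end{lem}

\begin{proof}
Write $P=\Phi_d(\Gamma)=\sum_\ell P_\ell z^\ell$. Since $\Gamma$ is short and $Z$ is
polynomial in $z$, we have $P_\ell=0$ for $\ell\le-2d$.

First we compute, by three Horner schemes, the terms with exponent in $(-2d,0]$ of
\begin{equation}\label{eq:boundary}
W_{2d-1},\ldots,W_0,\qquad \tilde W=\sum_iZ^iV_d\Gamma_i,\qquad
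Pe_0=\sum_iZ^iV_d\,(W_{i+1}e_0).
\end{equation}
Multiplication by $Z$ never lowers an exponent. Thus no exponent $\ell\le-2d$
occurs, and positive exponents may be discarded at each step. A step multiplies $Z$
with at most $m$ vectors having $2d$ coefficients each. This is one sweep on at most
$2dm=2n$ vectors, and $O(n^2)$ additions. Each scheme has at most $2d$ steps.

We now know the coefficients $E_\ell$, $-2d<\ell\le0$, of
$E=V_dW_0-\tilde WU_d$. By~(\ref{eq:comm}), $PZ-ZP=E$. Comparing the coefficients of
$z^\ell$ gives
\begin{equation}\label{eq:chain}
P_\ell C-CP_\ell=Y_\ell,\qquad\text{where}\quad
Y_\ell=E_\ell+AP_{\ell-1}-P_{\ell-1}A.
\end{equation}
Applied to $e_j$, this becomes
\begin{equation}\label{eq:columns}
P_\ell e_{j+1}=C\,(P_\ell e_j)+Y_\ell e_j,\qquad 0\le j\le n-2.
\end{equation}
Given $P_{\ell-1}$, two sweeps and $O(n^2)$ additions produce $Y_\ell$. The column
$P_\ell e_0$ is known from~(\ref{eq:boundary}), and (\ref{eq:columns}) gives the
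other columns in $O(n^2)$ additions. Starting from $P_{-2d}=0$, we reach $P_0$ in
$2d$ steps.
\end{proof}

The complete algorithm is as follows. For the adjoint, $p$ is formed from $\chi$
by~(\ref{eq:CH}) after {\sc step i}, using the dimension and the characteristic
polynomial of the matrix before bordering.

\medskip\noindent
\begin{tabular}{@{}rp{0.8\textwidth}}
Algorithm & {\sc RingAdjoint}\\
{\em Input:} & $A\in\R^{n\times n}$, $p\in\R[x]$ with $\deg p<n$; $d\le n$ powers of
two\\
{\sc step i}. & Compute $\chi$, and
$f^{(\delta)},\tilde f^{(\delta)},g^{(\delta)}\bmod z^{4\delta}$ for
$\delta=d,2d,\ldots,n$\\
{\sc step ii}. & $\Gamma:=\cut_n(\red_n(p(x/z)f^{(n)}g^{(n)}))$\\
{\sc step iii}. & For $\delta=n/2,n/4,\ldots,d$ do
$\Gamma:=\cut_\delta(\red_\delta(J\Gamma J^T))$\\
{\sc step iv}. & Compute $E_\ell$ and $P_\ell e_0$, $-2d<\ell\le0$,
from~(\ref{eq:boundary})\\
{\sc step v}. & $P_{-2d}:=0$; For $\ell=-2d+1,\ldots,0$ compute $P_\ell$
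by~(\ref{eq:chain}) and~(\ref{eq:columns})\\
{\em Output:} & $\chi$, and $p(A)=P_0$.
\end{tabular}
\medskip

\begin{thm}\label{thm:ring}
Let $\R$ be a commutative ring, $A\in\R^{n\times n}$, and $1\le d\le n$. The
characteristic polynomial of $A$, the adjoint $A^*$, and $p(A)$ for a given
$p\in\R[x]$ of degree less than $n$, are computed by a straight-line program without
divisions that uses
\begin{itemize}
\item $O(d)$ multiplications of $A$, on the left or right, with $n\times n$
matrices, and
\item $O(n^2d+n^\omega d^{2-\omega}\log^3(2d))$ other operations in $\R$.
\end{itemize}
In particular, $O(n^\omega)$ operations suffice for every $A$. If left and right
products of $A$ with a vector cost $\mu$ operations, $n\le\mu\le n^{\omega-1}$, then
$\sO(n^2\mu^{(\omega-2)/(\omega-1)})$ operations suffice.
\end{thm}

\begin{proof}
{\sc step i} is Proposition~\ref{prop:forward}. By~(\ref{eq:start}),
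(\ref{eq:embed}) and Lemma~\ref{lem:lazy}, {\sc steps ii} and {\sc iii} give a short
representative of $p(A)$ at level $d$ in $O(L)$ operations. {\sc steps iv} and
{\sc v} are Lemma~\ref{lem:recover}. The sequence of operations depends only on $n$
and $d$, and a sweep amounts to $O(1)$ multiplications of $A$ with $n\times n$
matrices.

Taking $d=1$ gives $O(n^\omega)$. In terms of $\mu$, the total cost is
$\sO(nd\mu+n^\omega d^{2-\omega})$. For $d=\lceil n\mu^{-1/(\omega-1)}\rceil$, both
terms are $O(n^2\mu^{(\omega-2)/(\omega-1)})$.
\end{proof}

\section{Concluding remarks}

The identity $\Phi(pfg)=p(B)$ describes what the reverse mode of a Krylov
determinant algorithm has to produce, for every block size. It leads to an explicit
division-free adjoint algorithm whose cost, with cubic matrix multiplication, is
$\sO(n^2\sqrt\mu)$ for $n\le\mu\le n^2$.

We have not reached the output size $n^2$ for sparse matrices, and a gap remains
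between our two theorems. It comes from the homotopy: over a field, about $d$ dense
products of order $n/d$ are needed, while over a ring the variable $z$ raises this
number to about $d^2$. We do not know whether the exponent $3-2/\omega$ can be
attained without divisions.

\section*{Appendix: Block Hankel systems over power series}

We prove Proposition~\ref{prop:forward}, following \citet[Sec.~4]{Vil26}. At every
level, $h_k=U_\delta Z^kV_\delta$ is a polynomial of degree at most $k$ in $z$.

At level $d$ we compute $Z^kV_d$ for $k<2d$ by successive multiplications. Each of
these matrices has $n/d$ columns and at most $2d$ coefficients in $z$. A
multiplication by $Z$ is therefore one sweep and $O(n^2)$ additions. Selecting rows
gives $h_0,\ldots,h_{2d-1}$ exactly.

Suppose that $h_0,\ldots,h_{2\delta-1}$ are known exactly at level $\delta$. A
system $Hy=b$ with $m$ columns is solved modulo $z^\sigma$, for $\sigma$ a power of
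two, by the following recursion. If $\sigma=1$, apply the inverse of the fixed
permutation $H(0)$. Otherwise solve $Hy'=b$ modulo $z^{\sigma/2}$, then solve
$Hy''=z^{-\sigma/2}(b-Hy')$ modulo $z^{\sigma/2}$, and return $y'+z^{\sigma/2}y''$.
The product $Hy'$ is read from one product of $m\times m$ polynomial matrices, of
degree $O(\delta)$ in $x$ and less than $\sigma$ in $z$. The recursion thus costs
$O(m^\omega\M(\delta\sigma)\log(2\sigma))$ operations. Left systems are treated by
transposition. With $\sigma=4\delta$, the systems~(\ref{eq:systems}) give
$f^{(\delta)},\tilde f^{(\delta)}$ and $g^{(\delta)}$ modulo $z^{4\delta}$.

Let $\delta<n$ and $f=f^{(\delta)}$. By Lemma~\ref{lem:gen}(a),
$F=[Ff]_+\,f^{-1}$, and $[Ff]_+$ depends only on $f$ and $h_0,\ldots,h_{\delta-1}$.
Newton iteration in $x^{-1}$ and two products give $h_0,\ldots,h_{4\delta-1}$ modulo
$z^{4\delta}$, in $O(m^\omega\M(\delta^2))$ operations. These matrices have degree
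less than $4\delta$ in $z$, so they are known exactly. Their submatrices $J^Th_kJ$
are the data required at level $2\delta$.

At level $n$, Lemma~\ref{lem:gen}(b) gives $f^{(n)}=\det(xI-C-zA)$. This has degree
at most $n$ in $z$, and is therefore known exactly. Its homogeneous component of
degree $n$ in $(x,z)$ is $\det(xI-zA)$, whose coefficients are those of $\chi$. The
cost of all the levels is $O(L)$ by~(\ref{eq:sum}). \qed

\end{document}
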